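# A Short Proof of the Accuracy Guarantees for Greedy Dense Subtensor Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does deleting the lightest slice of a tensor, over and over, uncover a dense subtensor? Does a lower bound on the output size make this harder to explain? Shin, Hooi, and Faloutsos proved two guarantees for their algorithm M-ZOOM on nonnegative $N$-way tensors, with arithmetic average mass as the density and no upper size bound. The output has at least $1/N$ of the optimal density when its size is unrestricted, and at least $1/(N+1)$ when its size is bounded below. In the same setting, we derive both guarantees from one inequality. The proof is (1) **Short**: two paragraphs, with no auxiliary lemma, (2) **Direct**: it needs no cores, tuned threshold, or case analysis, and (3) **Sharp**: for every $N\ge2$, the factor $1/(N+1)$ cannot be improved for M-ZOOM. Without a size bound, the proof reduces to Charikar's charging argument. Our contribution is to obtain the full guarantee by stopping that argument early.

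**Key Words and Phrases:** Tensor, Dense Subtensor, Greedy Peeling, Approximation Guarantee

## 1. INTRODUCTION

Suppose that an analyst holds a tensor of counts indexed by account, product, and day, and wants a dense block that is large enough to be worth investigating. A natural method is to discard the least active account, product, or day, repeat, and report the densest sufficiently large block seen on the way. How much density can this method miss?

Shin et al. [2018] answer this question for their algorithm M-ZOOM. They prove the factor $1/N$ without size bounds (their Theorem 3) and the factor $1/(N+1)$ with a lower size bound (their Theorem 4). Both survive when the output is refined to a local optimum by their second algorithm, M-BIZ (their Theorems 5 and 7).

However, the two factors have separate proofs, which together use three lemmas. The proof of the second follows Andersen and Chellapilla [2009]. It peels the optimal subtensor to extract a *core*, that is, a part in which every slice is heavy. It then locates the core in the actual run, tunes a threshold, and distinguishes two cases by size.

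In this work, we avoid these steps by charging every loss of mass to the density $\lambda$ of the algorithm's own output. For a nonnegative tensor, arithmetic average mass, a lower size bound $s\ge0$, and no upper bound, we show that every subtensor $C$ satisfies

$$\text{mass}(C)\le \lambda\,\big(\text{size}(C)+s/N\big).$$

In this setting, the analysis has three advantages:

- **Short:** It uses one averaging step and one count (Theorem 1).
- **Direct:** Both factors follow by substitution (Corollary 1), and the devices in Table I are not needed.
- **Sharp:** It gives the best possible factor for M-ZOOM with a lower size bound when $N\ge2$ (Appendix A).

**Table I: Devices used in proofs of the guarantee with a lower size bound.**

| | Andersen [2007] | Bahmani et al. [2012] | Shin et al. [2018] | **This paper** |
|---|:-:|:-:|:-:|:-:|
| Cores | yes | yes | yes | **no** |
| Second peeling, run on the optimum | yes | yes (cited) | yes | **no** |
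| Tuned threshold | yes | yes | yes | **no** |
| Case split on size | yes | yes | yes | **no** |

Section 2 fixes notation. Section 3 proves the guarantees for M-ZOOM, and Section 4 carries them over to M-BIZ. Section 5 discusses earlier proofs, and Section 6 concludes.

## 2. NOTATIONS AND DEFINITIONS

### 2.1. Subtensors and Slices

We view an $N$-way tensor as a finite nonempty set of tuples. Each tuple has one *value* in each of the $N$ dimensions and a nonnegative *weight*. Values in different dimensions are regarded as distinct, and $U$ denotes the set of all values.

A *subtensor* is specified by a set $B\subseteq U$. Its tuples are those whose $N$ values all lie in $B$. Its *size* is $|B|$, and its *mass* $M(B)$ is the total weight of its tuples. For $v\in B$, the *slice* of $v$ in $B$ consists of the tuples of $B$ that contain $v$. Deleting $v$ destroys exactly this slice. In the notation of Shin et al., $B$ is the disjoint union of the sets $\mathcal B_n$, so that $|B|=S_{\mathcal B}$ and $M(B)=M_{\mathcal B}$.

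### 2.2. Density Measure

**Definition 1** (Arithmetic Average Mass [Shin et al. 2018]). *The density of a nonempty subtensor $B$ is $\rho(B)=N\,M(B)/|B|$. We set $\rho(\emptyset)=0$.*

### 2.3. Problem Definition

**Problem 1** (Densest Subtensor with a Lower Size Bound). **(1) Given:** *a tensor and an integer $s$ with $0\le s\le|U|$,* **(2) Find:** *a subtensor of maximum density,* **(3) Among:** *subtensors of size at least $s$.*

The case $s=0$ is the problem without size bounds. As in the approximation theorems of Shin et al., there is no upper size bound.

## 3. PROPOSED ANALYSIS: M-ZOOM

### 3.1. Algorithm

Algorithm 1 is the single-subtensor routine of M-ZOOM (Algorithm 2 of Shin et al.) for Problem 1. We index its snapshots by size, so that $|B_i|=i$. Ties are broken arbitrarily.

> **Algorithm 1: M-ZOOM with lower size bound $s$**
>
> 1. Set $B_{|U|}\leftarrow U$.
> 2. For $i=|U|,\dots,1$, choose $v_i\in B_i$ maximizing $\rho(B_i\setminus\{v_i\})$, and set $B_{i-1}\leftarrow B_i\setminus\{v_i\}$.
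> 3. Return the densest nonempty $B_i$ with $i\ge s$.

### 3.2. Accuracy Analysis

**Theorem 1** (Mass Bound). *For a nonnegative $N$-way tensor and $0\le s\le|U|$, let $\lambda$ be the density of the output of Algorithm 1. Then every subtensor $C$ satisfies*

$$M(C)\le\lambda\,\big(|C|+s/N\big).$$

*Proof.* Let $d_i$ be the mass destroyed by deleting $v_i$ from $B_i$. All candidates in line 2 have the same size, so $v_i$ has a lightest slice in $B_i$. Each tuple lies in $N$ slices, so the average slice mass is $N\,M(B_i)/i=\rho(B_i)$. By line 3, we therefore have $d_i\le\rho(B_i)\le\lambda$ for all $i>s$.

Now stop the run at $B_s$, whose mass is $\rho(B_s)\,s/N\le\lambda s/N$. Each tuple of $C$ is either still in $B_s$ or was destroyed by the deletion of one of its own values, which belongs to $C$. Since weights are nonnegative,

$$M(C)\;\le\;M(B_s)+\sum_{i>s,\ v_i\in C}d_i\;\le\;\lambda s/N+\lambda|C|.\qquad\blacksquare$$

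**Corollary 1** (Theorems 3 and 4 of Shin et al.). *In the setting of Theorem 1, let $\rho^*$ be the maximum density of a subtensor of size at least $s$. Then $\lambda\ge\rho^*/N$ if $s=0$, and $\lambda\ge\rho^*/(N+1)$ for every $s$.*

*Proof.* For nonempty $C$, multiplying the mass bound by $N/|C|$ gives

$$\rho(C)\le\big(N+s/|C|\big)\,\lambda .$$

The term $s/|C|$ is $0$ if $s=0$, and at most $1$ if $|C|\ge s$. ∎

The last inequality also interpolates between the two guarantees. If an optimal subtensor is $q$ times as large as the size bound, the factor is $1/(N+1/q)$.

## 4. PROPOSED ANALYSIS: M-BIZ

### 4.1. Local Optimality and Algorithm

Call a subtensor *feasible* if it respects the size bounds. Its *neighbors* are the feasible subtensors obtained by adding or deleting one value. A feasible subtensor is *locally optimal* if no neighbor is denser.

M-BIZ (Algorithm 4 of Shin et al.) starts from a feasible seed. While the current subtensor has a strictly denser neighbor, M-BIZ moves to a densest neighbor.

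### 4.2. Accuracy Analysis

The remaining step is the argument of Shin et al., which we include to complete their combined guarantee.

**Theorem 2** (Theorems 5 and 7 of Shin et al.). *For any density measure, size bounds, and feasible seed, M-BIZ terminates at a local optimum. For Problem 1 on a nonnegative tensor, with the density of Definition 1 and the output of Algorithm 1 as the seed, this local optimum satisfies both bounds of Corollary 1.*

*Proof.* There are finitely many subtensors and every move raises the density, so M-BIZ stops. Its stopping condition is local optimality. The final subtensor is feasible and at least as dense as the seed, to which Corollary 1 applies. ∎

## 5. RELATED WORK

**Peeling without Size Bounds.** Charikar [2000] proved the factor $1/2$ for graphs by charging each edge to the endpoint deleted first and comparing the minimum degree with the average degree. Both ideas in our proof are his. For $s=0$, our proof is his argument in $N$ dimensions, and we claim no new idea for that case taken alone.

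A second standard proof, due to Khuller and Saha [2009], shows that an optimal subgraph has large minimum degree and examines the first deletion from it. Theorem 3 of Shin et al. [2018] is proved in this way. That route uses the optimality of the subgraph against single deletions, which a size bound can forbid. Lanciano et al. [2023] present both proofs.

**Peeling with a Lower Size Bound.** The closest work is the factor $1/3$ for graphs [Andersen 2007; Andersen and Chellapilla 2009]. Its method was adapted to batch deletions by Bahmani et al. [2012] and to tensors by Shin et al. [2018]. Lemma 2 of Andersen [2007] already splits a total weight into a peeled part and a remainder. There, the split is applied to a separate peeling of the optimum and stopped at a degree threshold. We apply it to the actual run and stop at size $s$. Both parts are then bounded by the output density, which removes the devices in Table I.

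Chekuri et al. [2022] obtain the factor $1/(r+1)$ for the wider class of nonnegative, monotone, $r$-decomposable supermodular functions. We rely on the statement of that result in Chen et al. [2025, Theorem 1.1] and have not compared our argument with its proof.

**Worst-Case Instances.** Gudapati et al. [2021] show that the factor $1/2$ is tight for graphs, using a star that is peeled before a large filler. Appendix A combines this idea with a small heavy block. Such a block also appears in the hardness reduction of Laekhanukit et al. [2026].

## 6. CONCLUSION

For nonnegative tensors under arithmetic average mass, with no upper size bound, both approximation guarantees of M-ZOOM follow from one count. A subtensor loses at most $\lambda$ for each of its values deleted before size $s$ is reached, and at most $\lambda s/N$ of its mass remains. The first term accounts for the $N$ in $1/(N+1)$, and the second accounts for the $1$.

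## APPENDIX

## A. SHARPNESS

This appendix is not used in the proofs above.

**Proposition 1.** *For every $N\ge2$ and $\varepsilon>0$, there are a nonnegative $N$-way tensor and a lower size bound $s$ for which Algorithm 1 has $\rho^*\ge(N+1-\varepsilon)\lambda>0$, however ties are broken.*

*Proof.* Let $s>N$ and $m=s^2$. Take three blocks on disjoint sets of values:

- The *spike* is one tuple of weight $s/N$.
- The *star* has $s$ tuples of weight $1-1/s$. They have distinct first values, called leaves, and share their other $N-1$ values.
- The *cube* has $m$ values in each dimension and all $m^N$ tuples on them, each of weight $m^{1-N}$.

The spike and the star together have size $s+2N-1\ge s$ and mass $s/N+s-1$. Hence

$$\rho^*\ge\frac{(N+1)s-N}{s+2N-1}.$$

Initially, the cube slices have mass $1$ and the spike slices have mass $s/N>1$. While any star value remains, some star slice has mass below $1$: a leaf does, and if no leaf remains, all star slices are empty. So the algorithm deletes the whole star first, then the cube, and then the spike.

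A snapshot containing a star value has size at least $Nm$ and mass at most $m+2s$. Its density is thus at most $1+2/s$.

Any other snapshot of size $i\ge s$ consists of the spike and $j$ cube values, where $j\le\min\{i,Nm\}$. By the AM–GM inequality and $N\ge2$, its cube part has mass at most

$$m\left(\frac{j}{Nm}\right)^N\le\frac{j^2}{N^2m}.$$

Its density is therefore at most $s/i+j/(Nm)$. Both terms are at most $1$. The first is at most $1/\sqrt s$ if $i\ge s^{3/2}$, and the second is at most $1/\sqrt s$ otherwise.

Thus $0<\lambda\le1+2/\sqrt s$. Since the lower bound on $\rho^*$ tends to $N+1$, the claim holds for all large $s$. ∎
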